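# How Much Associativity Do the Theorems of Cox and Fine Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Halpern's counterexample to Cox's theorem, the conjunction function fails to be associative on three belief values. We show that this failure can be postponed exponentially. For every large $n$ there is a strictly positive, additive belief function on $n$ points that has no increasing rescaling obeying the product rule. Yet its conjunction function is a commutative, strictly increasing polynomial, associative on all products of up to $\Omega(2^n/n)$ belief values. This is optimal within a factor $O(n)$: under the same hypotheses, associativity on products of $2^{n+1}$ values yields such a rescaling. We also show that, in the worst case, the cancellation conditions that repair Fine's theorem on $n$ points need $\Theta(2^n)$ distinct comparisons and doubly exponential length.

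## 1. Introduction

Cox (1946) sought to derive probability from two assumptions about a real-valued degree of belief $\mathrm{Bel}(V|U)$, defined for subsets of a domain $W$ with $U\neq\emptyset$. There should be functions $S$ and $F$ such that

**A1.** $\mathrm{Bel}(\overline V|U)=S(\mathrm{Bel}(V|U))$;

**A2.** $\mathrm{Bel}(V\cap V'|U)=F(\mathrm{Bel}(V'|V\cap U),\mathrm{Bel}(V|U))$ whenever $V\cap U\ne\emptyset$.

Write $\mathrm{Bel}(U)$ for $\mathrm{Bel}(U|W)$. The central step of the derivation uses the associativity of $F$ to find an increasing rescaling $g$ that obeys the product rule

$$g(\mathrm{Bel}(V|U))\,g(\mathrm{Bel}(U))=g(\mathrm{Bel}(V\cap U)).\tag{1}$$

Halpern (1999a) showed that on a finite domain this step can fail, even when Bel is additive and $F$ is smooth, commutative and strictly increasing. The reason is that A2 makes $F$ associative only on triples arising from a chain of events. In his twelve-point example, no $F$ satisfying A2 is associative on the belief values $3/5$, $5/11$, $11/19$.

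The known remedies reach outside the given finite domain. Paris (1994) assumes a density axiom that forces $W$ to be infinite. Cox himself assumed associativity on all real triples (Snow, 1998; Halpern, 1999b). Arnborg and Sjödin (2000, 2001) require that a model admit repeated refinements. They also observe that a finite table for $F$ can respect the algebraic laws without being rescalable to multiplication. Halpern (1999a, Section 5) asks why someone interested in a single domain should constrain $F$ at values that never arise there.

This suggests a graded assumption. We could require associativity on all triples of values that do arise, which already excludes Halpern's example. More generally, we could require that every product of at most $k$ belief values be independent of its bracketing. How large must $k$ be to force (1)?

We answer this within a factor $O(n)$, where $n=|W|$, for strictly positive additive beliefs and commutative, strictly increasing $F$. Taking $k=2^{n+1}$ always gives an increasing $g$ satisfying (1). Our main result is that $k=c\,2^n/n$ does not, for some constant $c>0$ and all large $n$, even if $F$ is a polynomial.

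Halpern's example also refutes a theorem of Fine (1973) on comparative conditional probability. On finite domains that theorem can be repaired by cancellation conditions in the style of Kraft, Pratt, and Seidenberg (1959) and Scott (1964). For unconditional comparative probability, conditions with $n+1$ distinct comparisons suffice, and linearly many comparisons are needed (Fishburn, 1997; see also Ibeling, Icard, Mierzewski, & Mossé, 2023). For Fine's theorem we show that the corresponding number is $\Theta(2^n)$. Counted with repetitions, it lies between $2^{2^{n/170}}$ and $2^{2^{n+1}}$ for large $n$.

Like Halpern, we obtain our examples by perturbing a probability so as to break some of its ties. The new difficulty is to fit $\Omega(2^n)$ interlocking ties into $n$ points while controlling all the others.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 treats Fine's theorem, and Section 5 discusses what remains open. The ties are classified in two appendices.

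## 2. Associativity and the Product Rule

Throughout, $W$ is finite. Call Bel *additive* if each $\mathrm{Bel}(\cdot|U)$ is a probability measure with support exactly $U$. Then A1 holds with $S(x)=1-x$.

Call $F:[0,1]^2\to[0,1]$ *admissible* if it is commutative, $F(x,1)=x$, $F(x,0)=0$, and $F(x,y)$ is strictly increasing in $x$ for each $y>0$. A *Cox pair* consists of an additive Bel and an admissible $F$ satisfying A2.

A Cox pair is *$k$-associative* if, for every sequence of at most $k$ values of Bel (repetitions allowed), all bracketings under $F$ give the same result. By commutativity, the order of the factors is then irrelevant too.

A *conditional* is a pair $V|U$ with $\emptyset\ne V\subseteq U$. Give each nonempty event $U$ its own unit vector $[U]\in\mathbb R^{2^n-1}$, and put $[V|U]=[V]-[U]$. Real functions on nonempty events are extended linearly to vectors.

- A *comparison* is a true statement $\mathrm{Bel}(V|U)\ge\mathrm{Bel}(V'|U')$ about two conditionals. It is *strict* if the two sides differ. Its vector is $[V|U]-[V'|U']$.
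- A *scale* is a function $h$ on nonempty events that is positive on the vectors of strict comparisons and zero on those of the other comparisons.
- A *violation* is a finite sequence of comparisons, at least one strict, whose vectors sum to zero.

**Lemma 2.1:** *For additive Bel, the following are equivalent: (a) some strictly increasing $g:[0,1]\to[0,1]$ satisfies (1); (b) there is a scale; (c) there is no violation. In (a), $g$ can be taken to be a continuous bijection.*

**Proof:** Given $g$, put $h(U)=\log g(\mathrm{Bel}(U))$. By (1), $h([V|U])=\log g(\mathrm{Bel}(V|U))$, so $h$ is a scale. Given a scale, put $g(0)=0$ and $g(\mathrm{Bel}(V|U))=\exp h([V|U])$, and interpolate linearly. The equivalence of (b) and (c) is Motzkin's transposition theorem over the rationals, used as in Scott (1964). $\square$

**Theorem 2.2:** *If a Cox pair on $n$ points is $2^{n+1}$-associative, then some continuous increasing bijection $g$ of $[0,1]$ satisfies (1).*

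**Proof:** We use the Steinitz lemma (Grinberg & Sevast'yanov, 1980): in any $d$-dimensional normed space, vectors of norm at most 1 that sum to zero can be ordered so that all partial sums have norm at most $d$.

Let $d=2^n-1$. For a multiset $M$ of at most $2d+2$ nonempty events, let $\Pi(M)>0$ be the $F$-product of the values $\mathrm{Bel}(U)$, $U\in M$, with $\Pi(\emptyset)=1$. The vector of a comparison is $M-M'$, where $M=\{V,U'\}$ and $M'=\{V',U\}$. By A2,

$$\Pi(M)=F\big(\mathrm{Bel}(V|U),\Pi(\{U,U'\})\big)\ \ge\ F\big(\mathrm{Bel}(V'|U'),\Pi(\{U,U'\})\big)=\Pi(M'),\tag{2}$$

with strict inequality for a strict comparison.

Suppose there is a violation. Order it so that every partial sum $s_t$ has $\ell_1$-norm at most $4d$. The coordinates of $s_t$ sum to zero, so its positive and negative parts $s_t^+,s_t^-$ are multisets of at most $2d$ events.

We claim that $\Pi(s_t^+)\ge\Pi(s_t^-)$, strictly once a strict comparison has occurred. If the next vector is $M-M'$, the induction hypothesis and (2) give $\Pi(s_t^++M)\ge\Pi(s_t^-+M')$. These two multisets are $s_{t+1}^++C$ and $s_{t+1}^-+C$ for a common $C$, and strict monotonicity lets us cancel $\Pi(C)$. Both steps preserve strictness.

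At the end of the sequence we get $1>1$. So there is no violation, and Lemma 2.1 applies. $\square$

## 3. The Counterexample to Cox's Theorem

**Theorem 3.1:** *There is a constant $c>0$ such that, for all sufficiently large $n$, there is a Cox pair $(\mathrm{Bel},F)$ on $n$ points for which*

- *$F$ is a polynomial,*
- *the pair is $\lfloor c\,2^n/n\rfloor$-associative, and*
- *no strictly increasing $g:[0,1]\to[0,1]$ satisfies (1).*

We first describe $2^{m+3}$ vectors that sum to zero. We then build a belief function on $m+O(1)$ points for which any scale would make all of them positive.

**The links.** Fix a large integer $m$ and a transcendental $q>1$, and let $R=\mathbb Z[q,q^{-1}]$. Call $x\in R$ *standard* if it is a polynomial in $q$ of degree less than $m$ with coefficients in $\{0,1\}$.

There are five *types*: $A$, and $B^{ab}$ for $a,b\in\{0,1\}$. A *node* consists of a type $\alpha$, a *position* $p\in R$, and a *level* $c\in\{0,1,2,3\}$. Give each node a unit vector $\langle\alpha,p,c\rangle$, and write $\alpha_{cd}(p)=\langle\alpha,p,d\rangle-\langle\alpha,p,c\rangle$. Put

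$$\mathrm{Out}_0=A_{02},\qquad \mathrm{Out}_1=A_{23},\qquad \mathrm{In}_0=A_{13},\qquad \mathrm{In}_1=A_{01}.$$

For $a,b\in\{0,1\}$ and $x\in R$, the *links* are the vectors

$$\mathrm{Out}_b(a+qx)-B^{ab}_{01}(x)\qquad\text{and}\qquad B^{ab}_{01}(x)-\mathrm{In}_a(x+bq^m).\tag{3}$$

A link is *standard* if $x$ is.

Identify 0–1 polynomials with binary strings. For standard $x$, the string $axb$ is an edge of the de Bruijn graph, from the vertex $ax=a+qx$ to the vertex $xb=x+bq^m$. Each edge thus carries two standard links. At each vertex, $\mathrm{Out}_0,\mathrm{Out}_1,\mathrm{In}_0,\mathrm{In}_1$ are used once each. Since $\mathrm{Out}_0+\mathrm{Out}_1=\mathrm{In}_0+\mathrm{In}_1$, the $2^{m+3}$ standard links sum to zero.

The links form eight *families* parametrized by $x$, each of the form

$$\alpha_{cd}(\eta+q^ux)-\beta_{c'd'}(\eta'+x),\tag{4}$$

where $u\in\{0,1\}$, $\eta,\eta'\in R$, $c<d$, $c'<d'$ and $\alpha\ne\beta$. The ordered pair $(\alpha,\beta)$ determines the family.

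**The domain.** Give each family two *wires*: a low wire with levels $(c,c')$ and a high wire with levels $(d,d')$. Number the wires $i=1,\dots,16$, and let $e_i=3\cdot2^i$. The domain consists of a point $z$, two points $y_i,s_i$ for each wire, and *counter points* $w_j$ for $0\le j<m+e_{16}$. Thus $n=m+e_{16}+33$.

Let $L_i=\{z,y_i\}$, $H_i=\{z,y_i,s_i\}$ and $\tau=q^{-1}+q^{-2}$. Define additive weights by $f(w_j)=q^j$, $f(z)=\zeta$ and, for a wire $i$ of the family (4),

$$f(L_i)=q^{e_i-u}(t_\alpha+\eta)-q^{e_i}\tau,\qquad f(H_i)=q^{e_i}(t_\beta+\eta')-q^{e_i}\tau .$$

Here $\zeta$ and the five numbers $t_\alpha$ are algebraically independent over $\mathbb Q(q)$. We take $\zeta$ near 1, $t_A$ very large, and each $t_{B^{ab}}$ within 1 of $t_A/\sqrt q$. Then $0<f(z)<f(L_i)<f(H_i)$, so all points have positive weight. Let Pr be the probability proportional to $f$.

The *core* of an event is its set of non-counter points. An event is *marked*, on wire $i$, if its core is $L_i$ or $H_i$. If $C$ is its set of counter points, its *reading* is $x=q^{-e_i}f(C)-\tau$. Then

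$$f(L_i\cup C)=q^{e_i-u}(t_\alpha+\eta+q^ux),\qquad f(H_i\cup C)=q^{e_i}(t_\beta+\eta'+x).\tag{5}$$

So every marked event $U$ has weight $\mu(t_\gamma+p)$, which defines its *multiplier* $\mu$, type $\gamma$ and position $p$. Its level $\kappa(U)$ is the first level of its wire if its core is $L_i$, and the second if its core is $H_i$. Hence $U$ determines a node. Unmarked events have $\kappa(U)=0$.

Define

$$\mathrm{Bel}(V|U)=(1-\epsilon\kappa(U))\Pr(V|U)+\epsilon\kappa(U)\,\mathbf 1[z\in V].$$

In words, on certain evidence the agent slightly overweights the point $z$. Choose $0<\epsilon<1/3$ so small that

$$\Pr(V|U)>\Pr(V'|U')\ \text{ implies }\ \mathrm{Bel}(V|U)>\mathrm{Bel}(V'|U').\tag{6}$$

Marked events contain $z$, so Bel is additive.

**Lemma 3.2:** *Bel has no scale.*

**Proof:** Suppose $h$ is a scale. Given $\{w_j,w_{j+1}\}$, the beliefs in its two points are $1/(1+q)$ and $q/(1+q)$, for every $j$. Hence $h(\{w_{j+1}\})-h(\{w_j\})$ is a constant $\Delta$.

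Every standard $x$ occurs as a reading on every wire $i$, by taking $C$ with $f(C)=q^{e_i}(x+\tau)$. Because of the term $\tau$, a marked event $U$ with standard reading and multiplier $\mu$ contains the counter point $w_U$ of weight $\mu/q$. The value

$$\mathrm{Bel}(\{w_U\}|U)=\frac{1-\epsilon\kappa(U)}{q(t_\gamma+p)}$$

depends only on the node of $U$. Therefore so does $h(U)-h(\{w_U\})$. Call this function of nodes $\chi$, and extend it linearly.

Fix a family and a standard $x$. On either of its wires, with $C$ as above,

$$h(L_i\cup C)-h(H_i\cup C)=\chi(\text{node of }L_i\cup C)-\chi(\text{node of }H_i\cup C)-u\Delta .$$

By (5), $\Pr(L_i\cup C\,|\,H_i\cup C)$ is the same on the two wires. The corresponding value of Bel is larger on the high wire, since $d'>c'$. Subtracting the two equations shows that $\chi$ is positive on the link (4). This is impossible, because the standard links sum to zero. $\square$

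To construct $F$, we need to know all the ties of Pr. The next lemma is proved in Appendix A.

**Lemma 3.3:** *If distinct conditionals satisfy $\Pr(V|U)=\Pr(V'|U')<1$, then one of the following holds.*

(a) *None of the four events is marked.*

(b) *$U,U'$ are marked, with the same type and position, and $z\notin V\cup V'$.*

(c) *All four events are marked, with the same type. The cores of $V,U$ agree, as do those of $V',U'$. The positions of $V,V'$ agree, as do those of $U,U'$.*

(d) *The cores of $V,U,V',U'$ are $L_i,H_i,L_j,H_j$, where $i,j$ are the two wires of one family. The readings of $V,V'$ agree, as do those of $U,U'$.*

Let $\pi$ be the linear map that sends $[U]$ to the unit vector of its node if $U$ is marked, and to 0 otherwise. It does not increase the $\ell_1$-norm. We now show that the standard links are the only obstacle to a scale.

**Lemma 3.4:** *There is a linear functional $\lambda$ such that the vector $r$ of any comparison satisfies the following.*

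- *If the comparison is not strict, then $\lambda(r)=0$ and $\pi r=0$.*
- *If it is strict, then either $\lambda(r)>0$, or $\lambda(r)=0$ and $\pi r$ is a standard link.*

**Proof:** For $p\in R$, let $\sigma(p)$ be the sum of its coefficients. Let

$$\omega(p)=\min(0,\text{least exponent in }p)+\max(m,\text{greatest exponent in }p),$$

with $\omega(0)=m$. Define functionals $\xi_1,\xi_2$ on node vectors by

$$\xi_1\langle A,p,c\rangle=c\,2^{-\sigma(p)},\qquad \xi_2\langle A,p,c\rangle=c\,2^{-\sigma(p)}\omega(p),$$

$$\xi_\nu\langle B^{ab},x,c\rangle=\tfrac c2\,\xi_\nu\big(\mathrm{Out}_b(a+qx)+\mathrm{In}_a(x+bq^m)\big)\qquad(\nu=1,2).$$

Then $\xi_1\langle\alpha,p,c\rangle=c\,\theta_\alpha2^{-\sigma(p)}$ for constants $\theta_\alpha>0$. Each term in (3) has $\xi_1$-value $2^{1-a-b-\sigma(x)}$. So both links in (3) have $\xi_1$-value 0, and their $\xi_2$-value is

$$2^{-a-b-\sigma(x)}\big(\omega(a+qx)-\omega(x+bq^m)\big).\tag{7}$$

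For a reading $x$, compare the two summands of $\omega$ at $a+qx$ and at $x+bq^m$. The first is larger at $a+qx$ if $x$ has a negative exponent, and is otherwise the same at both. The second is larger at $a+qx$ if $x$ has an exponent at least $m$, and is otherwise the same at both. A reading has 0–1 coefficients in all nonnegative degrees. Hence (7) is zero for standard readings and positive for all other readings.

Put $\lambda=\log f+\delta\,\xi_1\pi+\delta^2\xi_2\pi$, where $\log f$ is the function $U\mapsto\log f(U)$ and $\delta>0$ is small. There are finitely many comparisons, so we may assume that $\lambda(r)$ has the sign of its first nonzero term.

If the comparison is not a tie of Pr, then (6) shows that it is strict and that $\lambda(r)>0$. If the two conditionals coincide or both have value 1, it is not strict and $r=0$. Otherwise $(\log f)(r)=0$ and Lemma 3.3 applies. Write $\kappa=\kappa(U)$ and $\kappa'=\kappa(U')$.

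In case (a), the comparison is not strict and $\pi r=0$.

In case (b), the difference of beliefs is $\epsilon(\kappa'-\kappa)\Pr(V|U)$, and $\xi_1(\pi r)$ is a positive multiple of $\kappa'-\kappa$. If $\kappa=\kappa'$, then $\pi r=0$.

In case (c), the difference of beliefs is $\epsilon(\kappa-\kappa')(1-\Pr(V|U))$. If $p,p'$ are the positions of $V,U$, then $\sigma(p')-\sigma(p)=|U\setminus V|>0$. Thus

$$\xi_1(\pi r)=(\kappa-\kappa')\,\theta_\alpha\big(2^{-\sigma(p)}-2^{-\sigma(p')}\big)$$

has the same sign as the difference of beliefs. Again, $\kappa=\kappa'$ gives $\pi r=0$.

In case (d), the difference of beliefs is as in (c), so the comparison is strict and $i$ is the high wire. If $x,x'$ are the readings of $V,U$, then

$$\pi r=\alpha_{cd}(\eta+q^ux)-\beta_{c'd'}(\eta'+x'),\qquad \xi_1(\pi r)=2^{1-a-b}\big(2^{-\sigma(x)}-2^{-\sigma(x')}\big).$$

The latter is positive if $U\setminus V$ contains a counter point. Otherwise $x=x'$, so $\pi r$ is a link and (7) gives the result. $\square$

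Let $k=\lfloor 2^m/(7(m+2))\rfloor$; for large $m$ we have $k\ge2$. Call an integer vector *short* if its $\ell_1$-norm is at most $4k$. Let $\Lambda$ be the real span of the standard links.

No linear functional is positive on all standard links, but the next lemma shows that short vectors cannot detect this. Its proof follows the pattern of degree lower bounds for Tseitin's formulas (Grigoriev, 2001), with the usual routing argument for de Bruijn graphs (Leighton, 1992).

**Lemma 3.5:** *There is a real function $\varphi$ on the short vectors in $\Lambda$ such that $\varphi(\ell)=1$ for every standard link $\ell$, and $\varphi(v+v')=\varphi(v)+\varphi(v')$ whenever all three vectors are short.*

**Proof:** Let $v=\sum c_\ell\,\ell$ be short. Nodes of type $A$ in this sum belong to vertices of the de Bruijn graph, and the other nodes belong to edges. Call a vertex or edge *bad* if $v$ is nonzero at one of its nodes. At most $4k$ are bad.

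The two links of a good edge have equal coefficients. So do the four links at a good vertex: levels $0,1,3$ respectively equate the coefficients of the links containing $\mathrm{Out}_0$ and $\mathrm{In}_1$, $\mathrm{In}_1$ and $\mathrm{In}_0$, and $\mathrm{In}_0$ and $\mathrm{Out}_1$.

Choose two standard links independently and uniformly, and concatenate the strings of their edges. The substrings of length $m+2$ form a walk from the first edge to the second. It has $m+3$ edges and $m+2$ intermediate vertices, each uniformly distributed. A given vertex or edge is therefore among these with probability at most $(m+2)2^{-m-1}$. So the two links have different coefficients with probability at most $4k(m+2)2^{-m-1}\le2/7$. It follows that more than two thirds of the links share one coefficient.

The links sum to zero, so we may subtract this common value from every coefficient. We obtain a *reduced* representation of $v$, one in which more than two thirds of the coefficients vanish.

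A representation of 0 has no bad vertices or edges, so its coefficients are all equal. Also, any three reduced representations vanish at a common link. Hence reduced representations are unique, and those of $v$ and $v'$ add up to that of $v+v'$. Let $\varphi(v)$ be the sum of the coefficients in the reduced representation of $v$. $\square$

We also need an interpolation lemma.

**Lemma 3.6:** *Let $D\subset(0,1)^2$ be finite and symmetric. Let $F_0:D\to\mathbb R$ be symmetric and strictly increasing in the product order, with $0<F_0(x,y)<\min(x,y)$. Then $F_0$ extends to an admissible polynomial.*

**Proof:** The functions $F_0$ as in the statement form an open set in the finite-dimensional space of symmetric functions on $D$. The restrictions of admissible polynomials form a convex set, and a convex set contains the interior of its closure. So it suffices to approximate each $F_0$ by such restrictions.

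For large $T$, the function

$$F_1(x,y)=\min\Big\{x,\ y,\ \min_{(a,b)\in D}\big(F_0(a,b)+T(x-a)^++T(y-b)^+\big)\Big\}$$

extends $F_0$. It is continuous, symmetric and nondecreasing, with $F_1(x,1)=x$ and $F_1(x,0)=0$. Its tensor-product Bernstein polynomials converge to it uniformly, and they inherit its symmetry, monotonicity and boundary values. A convex combination of one of them with $xy$, giving $xy$ small positive weight, is admissible. $\square$

**Lemma 3.7:** *There is a polynomial $F$ such that $(\mathrm{Bel},F)$ is a $k$-associative Cox pair.*

**Proof:** On the span of the finitely many nodes of marked events, choose a linear map $\Psi$ into some $\mathbb R^s$ with kernel $\Lambda$. For a short vector $v$ indexed by events, define its *sign* to be that of the first nonzero entry of $(\lambda(v),\Psi(\pi v))$. If there is no such entry, use the sign of $\varphi(\pi v)$.

By Lemma 3.5, negating a vector reverses its sign. Moreover, if $v,v',v+v'$ are short and $v,v'$ have nonnegative sign, then so does $v+v'$, and its sign is positive if either summand's is. By Lemma 3.4, the vector of a comparison has positive sign if the comparison is strict, and sign zero otherwise.

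Let $\mathcal M$ be the finite set of sums of at most $k$ vectors $[V|U]$. Differences of elements of $\mathcal M$ are short, so their signs define a total preorder on $\mathcal M$. This preorder agrees with Bel on the vectors $[V|U]$. By induction on the number of summands, $0=[W|W]$ is a greatest element. We can therefore represent the preorder by a map $\iota:\mathcal M\to(0,1]$ with $\iota([V|U])=\mathrm{Bel}(V|U)$.

Whenever $v,v',v+v'\in\mathcal M$, we prescribe

$$F(\iota(v),\iota(v'))=\iota(v+v').\tag{8}$$

Apply the addition rule for signs to $(v+v')-(w+w')=(v-w)+(v'-w')$. It shows that the prescription is consistent and strictly increasing. The prescription is also symmetric. Since $(v+v')-v=v'$, it gives the value $\iota(v)$ if $\iota(v')=1$, and a smaller value if $\iota(v')<1$. So Lemma 3.6 provides an admissible polynomial satisfying (8).

By (8), every bracketing of at most $k$ positive belief values equals $\iota$ of the sum of the corresponding vectors. If some factor is 0, every bracketing gives 0. Finally, both sides of A2 vanish when $V'\cap V\cap U=\emptyset$. Otherwise A2 follows from (8) and

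$$[V'\cap V\cap U\,|\,V\cap U]+[V\cap U\,|\,U]=[V'\cap V\cap U\,|\,U].\qquad\square$$

Since $n-m$ is a constant, Lemmas 2.1, 3.2 and 3.7 prove Theorem 3.1.

## 4. Repairing Fine's Theorem

Fine (1973, Chapter II, Theorem 8) considers an ordering of the objects $V|U$; we follow the statement in Halpern (1999a, Section 4). He assumes that the ordering is total and transitive, together with a topological condition that is automatic on finite domains. His remaining axiom, QCC7, says that the rank of $V\cap V'|U$ increases with those of $V'|V\cap U$ and $V|U$, taken in either order. The ordering induced by any Cox pair satisfies these hypotheses, because $F$ is commutative and strictly increasing.

His conclusion is that the ordering has a real representation $P$ satisfying A2 with a commutative, associative operation. The operation has identity $P(W|W)$ and zero $P(\emptyset|W)$, and it is strictly increasing in each argument when the other exceeds this zero.

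For the ordering of an additive Bel, this conclusion holds exactly when there is no violation. If there is none, Lemma 2.1 lets us take the operation to be multiplication. Conversely, given the conclusion, multiplying the inequalities (2) for $P$ along a violation would show that a product exceeds itself.

The conditions missing from Fine's theorem are thus the cancellation conditions that forbid violations. We now bound how large they must be.

**Theorem 4.1:** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$.*

(a) *If an additive Bel on $n$ points has a violation, it has one with fewer than $2^n$ distinct comparisons and length at most $2^{2^{n+1}}$.*

(b) *Some Cox pair on $n$ points has a violation, but none with fewer than $c\,2^n$ distinct comparisons.*

(c) *Some Cox pair on $n$ points has a violation, but none of length less than $2^{2^{n/170}}$.*

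*In (b) and (c), $F$ can be taken to be a polynomial.*

**Proof of (a) and (b):** Let $r$ be the vector of a strict comparison in a violation. By Carathéodory's theorem, $-r$ is a nonnegative combination of $s\le2^n-2$ linearly independent comparison vectors. Clearing denominators by Cramer's rule gives a violation whose multiplicities are absolute values of $s\times s$ minors. Comparison vectors have Euclidean norm at most $\sqrt6$, so Hadamard's inequality bounds the length by $2^n6^{s/2}\le2^{2^{n+1}}$.

For (b), take the example of Section 3. By Lemma 3.4, $\lambda$ vanishes on every comparison in a violation. Applying $\pi$ then gives a nontrivial representation of 0 by standard links. Its coefficients are all equal, as in Lemma 3.5, so all $2^{m+3}$ standard links occur. $\square$

Part (c) needs a second construction, for which we use fresh notation. Let $m=\lfloor(n-14)/84\rfloor$. Let $I$ consist of elements $o,o'$ and $a_{jb},c_{jb},d_{jb}$ for $1\le j\le2m$ and $b\in\{0,1\}$. For $x,y\in\{0,1\}^m$ with concatenation $s$, put

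$$C_x=\{o\}\cup\{a_{js_j},c_{js_j}:j\le m\},\qquad D_y=\{o\}\cup\{a_{js_j},c_{js_j}:j>m\},$$

$$E_{xy}=\{o'\}\cup\{d_{js_j},c_{j,1-s_j}:j\le 2m\}.$$

The *path* of $(x,y)$ is the sequence

$$P_0=C_x,\quad P_1=C_x\cup E_{xy},\quad P_2=E_{xy},\quad P_3=E_{xy}\cup D_y,\quad P_4=D_y,$$

in which both unions are disjoint.

Let $J$ be the set of nonempty subsets of $\{1,2,3\}$, and let $T_i\subset J$ consist of those containing $i$. The domain is $I\times J$, which has $84m+14$ points, together with spare points to bring the total to $n$. For $P\subseteq I$, write $P^i=P\times T_i$. The next lemma is proved in Appendix B.

**Lemma 4.2:** *There are positive weights $f$, with associated probability Pr, such that two distinct conditionals have the same probability less than 1 exactly when they are $P^i|Q^i$ and $P^j|Q^j$, where $i\ne j$ and $P\subsetneq Q$ are adjacent on some path.*

**Proof of Theorem 4.1(c):** Suppose we are given a vector $\delta^{xy}\in\mathbb R^3$ for each path. Obtain Bel from Pr by making two changes for each path and each $i$:

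- given $P_1^i$, move mass $\epsilon\delta^{xy}_i$ from a point of $P_2^i$ to a point of $P_0^i$;
- given $P_3^i$, move the same mass from a point of $P_4^i$ to a point of $P_2^i$.

For small $\epsilon>0$, Bel is additive and (6) holds. By Lemma 4.2, the nonzero vectors of comparisons that are ties of Pr are exactly

$$[P_s^i]-[P_s^j]-[P_{s+1}^i]+[P_{s+1}^j]\qquad(0\le s\le3,\ i\neq j,\ \delta^{xy}_i\ge\delta^{xy}_j).\tag{9}$$

Such a comparison is strict exactly when $\delta^{xy}_i>\delta^{xy}_j$.

To choose the $\delta^{xy}$, let $M=\lfloor2^{m/2-1}\rfloor$, $Z=\{0,1,2,4,\dots,2^M\}$ and $T=2^{M+2}$. Consider the planar sets

$$G_1=Z^2,\qquad G_2=Z^2+(2T,T),\qquad G_3=\{(t,t+T):t=0,1,2^M\}.$$

Write points as $(u,v)$, identified with $(u,v,0)\in\mathbb R^3$. Points from different sets never share a value of $u-v$. They share a value of $u$ only between $G_1$ and $G_3$, and a value of $v$ only between $G_2$ and $G_3$.

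For large $m$, the union $G$ has at most $2^m$ points, so there is a surjection $x\mapsto p_x$ from $\{0,1\}^m$ onto $G$. Let $\delta^{xy}=p_x-p_y$, with one exception. If $p_x$ is the point of $G_3$ with $t=2^M$ and $p_y$ is another point of $G_3$, add 1 to $\delta^{xy}_1$ and subtract 1 from $\delta^{yx}_1$. This changes only the order relation between coordinates 1 and 2.

*There is a violation.* Suppose $h$ is a scale, and let $\mathbf c_x=(h(C_x^i))_i$ and $\mathbf d_y=(h(D_y^i))_i$. Summing (9) along a path shows that the coordinates of $\mathbf c_x-\mathbf d_y$ are ordered as those of $\delta^{xy}$ are. Subtract multiples of $(1,1,1)$ to make all third coordinates zero. Then $p_x=p_y$ implies $\mathbf c_x=\mathbf d_y$, so $\Phi(p_x)=\mathbf c_x=\mathbf d_x$ defines a map $G\to\mathbb R^2$. It preserves equality of $u$ and of $v$. Apart from the exceptional pairs, it also preserves equality of $u-v$.

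On $G_1$, therefore, $\Phi(u,v)=\Phi(0,0)+(\psi(u),\psi'(v))$ for some $\psi,\psi'$ vanishing at 0. Comparing $(t,t)$ with $(0,0)$ gives $\psi=\psi'$. Comparing $(2t,t)$ with $(t,0)$ gives $\psi(2t)=2\psi(t)$. Hence $\psi(t)=\gamma_1t$ on $Z$ for a constant $\gamma_1$. The same argument on $G_2$ gives a constant $\gamma_2$. On $G_3$ we then have

$$\Phi(t,t+T)=\Phi(0,T)+(\gamma_1t,\gamma_2t).$$

Taking $t=1$ gives $\gamma_1=\gamma_2$, whereas $t=2^M$ gives $\gamma_1>\gamma_2$. So there is no scale, and Lemma 2.1 gives a violation.

*Every violation is long.* For any family $\mathbf a=(\mathbf a_x)$ in $\mathbb R^3$, let $h_{\mathbf a}(P_s^i)$ be the $i$th coordinate of $(1-s/4)\mathbf a_x+(s/4)\mathbf a_y$, and let $h_{\mathbf a}$ vanish on all other events. On the vector (9), $4h_{\mathbf a}$ takes the value $(\mathbf a_x-\mathbf a_y)_i-(\mathbf a_x-\mathbf a_y)_j$.

Applying $\log f$ and (6) shows that a violation uses only ties of Pr. The function $h_p$ is nonnegative on all of these. So a violation uses (9) only when $(p_x-p_y)_i=(p_x-p_y)_j$. Among such comparisons, the strict ones are those created by the exception.

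Now let $\mathbf a_x$ be $p_x$ on $G_1$, zero on $G_2$, and $(t,0,0)$ at the point $(t,t+T)$ of $G_3$. This preserves every equality of $u$, $v$ and $u-v$, except those of $u-v$ within $G_3$. Thus $4h_{\mathbf a}$ is at least $2^M-1$ on each strict comparison of the violation, and at least $-1$ on the others. These values sum to zero, so the length is at least $2^M$. For large $n$, this exceeds $2^{2^{n/170}}$.

*There is a suitable $F$.* For each chain $\emptyset\ne U_3\subsetneq U_2\subsetneq U_1$, prescribe the value $\mathrm{Bel}(U_3|U_1)$ at the pair $(\mathrm{Bel}(U_3|U_2),\mathrm{Bel}(U_2|U_1))$ and at its reverse. A failure of consistency or of strict monotonicity would be a violation of length 3. A prescribed value not below both of its arguments would give a violation of length 2. Hence Lemma 3.6 provides an admissible polynomial with the prescribed values. In the remaining instances of A2 an argument is 0 or 1, and these hold by admissibility. $\square$

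## 5. Discussion

For Cox pairs on $n$ points, the results can be summarized as follows.

- No fixed amount of associativity on the belief values ensures an increasing rescaling that obeys the product rule. The number of factors needed lies between $\Omega(2^n/n)$ and $2^{n+1}$.
- Equivalently, the smallest $k$-associative counterexample has between $\log_2k-1$ and $\log_2k+\log_2\log_2k+O(1)$ points.
- Cancellation conditions that repair Fine's theorem must allow a number of distinct comparisons proportional to the number of events, and doubly exponential length.

Two limits on scope should be noted. First, our counterexamples exclude increasing rescalings and strictly increasing associative operations, which are what the conclusions of Cox and Fine call for. Halpern's example also excludes non-monotone ones, and we make no such claim here. Second, Theorem 2.2 yields only the product rule. It does not say that $g\circ\mathrm{Bel}$ is additive.

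We have not tried to optimize constants. The factor $n$ lost in Theorem 3.1 comes from the de Bruijn graph, which is not an expander. It remains open whether the true threshold is $\Theta(2^n)$, and whether $n/170$ in Theorem 4.1(c) can be replaced by $n-O(1)$.

## Appendix A. Proof of Lemma 3.3

Let $K=\mathbb Q(q)$. Regard weights as polynomials of degree at most 1 over $K$ in $\zeta$ and the $t_\alpha$. The coefficient of $\zeta$ in $f(U)$ is the integer $\mathbf 1[z\in U]-|\{i:y_i\in U\}|$. The sets $\{y_i\}$, $\{s_i\}$ and $\{y_i,s_i\}$ contribute, respectively, the $t$-terms

$$q^{e_i-u}t_\alpha,\qquad q^{e_i}t_\beta-q^{e_i-u}t_\alpha,\qquad q^{e_i}t_\beta.$$

Different wires use different powers of $q$, so their terms cannot cancel. This has two consequences.

1. The weight $f(U)$ determines $U$. The $t$-terms determine which $y_i$ and $s_i$ are present. The coefficient of $\zeta$ then determines whether $z$ is present, and what remains determines the counter points.
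2. If $f(U')=\rho f(U)$ with $U$ marked and $0\ne\rho\in K$, then $U'$ is marked, with the same type and position. Indeed, exactly one $t$ occurs in $f(U')$, so $U'$ contains some $y_j$ and contains no $s_l$ without $y_l$. The coefficient of $\zeta$ is zero, so $U'$ contains $z$ and exactly one $y_j$. The claim now follows from (5).

Suppose one of $V,U,V',U'$ is marked, since otherwise (a) holds.

We first show that the common probability is not in $K$. Suppose it is, and say $V$ or $U$ is marked. By fact 2, both are marked, with the same type. Being nested, they lie on the same wire, so they have the same core. Comparing $t$-terms gives $\Pr(V|U)=1$, a contradiction.

Hence the equal fractions $f(V)/f(U)$ and $f(V')/f(U')$ are both in lowest terms. By unique factorization,

$$f(V')=\rho f(V),\qquad f(U')=\rho f(U)$$

for some $\rho\in K$. By fact 1, $\rho\ne1$. By fact 2, one of the pairs $(V,V')$ and $(U,U')$ consists of marked events of one type. They lie on wires $i\ne j$, and $\rho=q^{e_j-e_i+\nu}$ with $|\nu|\le1$. In particular, $\rho$ is irrational. Since coefficients of $\zeta$ are integers, they vanish for all four events.

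Suppose $V$ is unmarked. Then so is $V'$, while $U,U'$ are marked. If $V$ contained $z$, it would also contain $y_i$, and so would be marked. The same applies to $V'$. This gives (b).

Suppose instead that $V,V'$ are marked, on wires $i,j$. The sets $U\setminus V$ and $U'\setminus V'$ omit $z$ and have $\zeta$-coefficient zero, so they contain no $y_l$. If $s_l\in U\setminus V$, then $f(U'\setminus V')=\rho f(U\setminus V)$ has a $t$-term with exponent $e_l+e_j-e_i+\nu$. This exponent must be $e_{l'}$ or $e_{l'}-1$ for some wire $l'$. All the $e$'s are multiples of 3, so $e_l+e_j=e_i+e_{l'}$, that is, $2^l+2^j=2^i+2^{l'}$. Since $j\ne i$, we get $l=i$.

Thus $U$ is marked on wire $i$, and symmetrically $U'$ is marked on wire $j$. If $V$ and $U$ have the same type, then (c) holds. Otherwise the cores are $L_i,H_i,L_j,H_j$. The two wires then have the same ordered pair of types, so they belong to one family. Equal positions now mean equal readings, and (d) holds. $\square$

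## Appendix B. Proof of Lemma 4.2

Let $N\subseteq\mathbb Q^I$ be the space of vectors $v$ such that, for some $\alpha,\beta$,

- $v(a_{j0})+v(a_{j1})$ equals $\alpha$ for $j\le m$ and $\beta$ for $j>m$;
- $v(o)=\alpha+\beta$;
- $v(d_{j0})+v(d_{j1})=v(o')$ for all $j$;
- $v(c_{jb})=v(a_{jb})+v(d_{j,1-b})$ for all $j,b$.

In a 0–1 vector of $N$, we have $\alpha,\beta\in\{0,1\}$ and $\alpha+\beta\le1$. So the vector is the sum of at most one indicator of a set $C_x$ or $D_y$ and at most one indicator of a set $E_{x'y'}$. The condition $v(c_{jb})\le1$ forces their strings to agree. Thus the nonzero 0–1 vectors of $N$ are exactly the indicators of sets on paths. Strict inclusions among these sets occur only between sets adjacent on a path.

Let $(\mu_1,\mu_2,\mu_3)=(2,3,4)$, and put

$$\widehat N=\Big\{\sum_i v_i\otimes\mathbf 1_{T_i}\ :\ v_i\in N,\ \sum_i\mu_iv_i=0\Big\},$$

with all vectors zero on the spare points. The real orthogonal complement of $\widehat N$ contains a positive vector. For example, in each copy of $J$, give $\{i\}$ weight $i$ and every other member weight $1/3$, so that $T_i$ has weight $\mu_i$.

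Choose a positive $f$ in this complement whose coordinates in a rational basis are algebraically independent over $\mathbb Q$. For rational $\rho$, we then have

$$f(U')=\rho f(U)\quad\text{if and only if}\quad\mathbf 1_{U'}-\rho\mathbf 1_U\in\widehat N.$$

In particular, $f(P^j)/f(P^i)=\mu_j/\mu_i$ for every $P$ on a path. This gives the stated ties.

Conversely, suppose $f(U')=\rho f(U)$, where $\rho$ is rational and $U\ne U'$ are nonempty. The entries of $\mathbf 1_{U'}-\rho\mathbf 1_U$ lie in $\{0,1,-\rho,1-\rho\}$. On the copy of $J$ above a given element of $I$, they are the nonempty subset sums of the three values $\gamma_1,\gamma_2,\gamma_3$ of $v_1,v_2,v_3$ at that element. These satisfy $\sum\mu_i\gamma_i=0$.

Three nonzero numbers have more than four distinct subset sums, counting 0, unless their absolute values are equal. To see this, note that changing a sign only translates the set of sums, and that $0<a\le b\le c$ with $a<c$ gives $0<a<c<a+c<b+c$. Equal absolute values are impossible here, because $\pm2\pm3\pm4\ne0$. Exactly one nonzero $\gamma_i$ is also impossible.

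So either all three vanish, or exactly two are nonzero, say $\gamma_j>0>\gamma_i$. In the latter case $\gamma_j>\gamma_j+\gamma_i>\gamma_i$ are three distinct nonzero entries. Hence $\gamma_j=1$, $\gamma_i=-\rho$ and $\rho=\mu_j/\mu_i$. This ratio determines $(i,j)$. Therefore $v_j$ is the indicator of a set $P$ on a path, and $U=P^i$, $U'=P^j$.

These two sets are not nested, so $f(V)/f(U)$ is irrational whenever $\emptyset\ne V\subsetneq U$. As in Appendix A, unique factorization now shows that a tie below 1 has $f(V')=\rho f(V)$ and $f(U')=\rho f(U)$ for one rational $\rho$. If the conditionals are distinct, the preceding argument gives $\rho\ne1$. It then applies to both pairs with the same $(i,j)$, so the conditionals are $P^i|Q^i$ and $P^j|Q^j$ with $P\subsetneq Q$. $\square$

## References

Arnborg, S., & Sjödin, G. (2000). Bayes rules in finite models. In *Proc. European Conference on Artificial Intelligence*, 571–575.

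Arnborg, S., & Sjödin, G. (2001). On the foundations of Bayesianism. In *Bayesian Inference and Maximum Entropy Methods in Science and Engineering, 20th International Workshop*, 61–71.

Cox, R. T. (1946). Probability, frequency, and reasonable expectation. *American Journal of Physics*, 14, 1–13.

Fine, T. L. (1973). *Theories of Probability*. Academic Press.

Fishburn, P. C. (1997). Failure of cancellation conditions for additive linear orders. *Journal of Combinatorial Designs*, 5, 353–365.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 613–622.

Grinberg, V. S., & Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 125–126.

Halpern, J. Y. (1999a). A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research*, 10, 67–85.

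Halpern, J. Y. (1999b). Cox's theorem revisited. *Journal of Artificial Intelligence Research*, 11, 429–435.

Ibeling, D., Icard, T., Mierzewski, K., & Mossé, M. (2023). Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659.

Kraft, C. H., Pratt, J. W., & Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30, 408–419.

Leighton, F. T. (1992). *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann.

Paris, J. B. (1994). *The Uncertain Reasoner's Companion*. Cambridge University Press.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1, 233–247.

Snow, P. (1998). On the correctness and reasonableness of Cox's theorem for finite domains. *Computational Intelligence*, 14, 452–459.
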